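# Existence of Joint Mean and Correlation Regression Models with Trait Similarity Matrices

Claude

*Autonomous unpublished manuscript*

*Abstract:* The joint mean and correlation regression model of Tho, Hui and Zou regresses the correlations among $p$ responses on similarity matrices built from $K$ traits, and admits all coefficients that give a positive definite matrix. For binary, count and other non-negative responses, there may be no distribution with these correlations and the intended margins. We ask how far the coefficients must be scaled down before one exists. For general correlation matrices and symmetric binary margins, the worst-case factor is known to be of order $1/\log p$. We show that for trait similarity matrices it is controlled by $K$. Assume that the standardized responses are uniformly bounded below and have uniformly bounded fourth moments. Over coefficients of $\ell_1$ norm at most one, the worst-case factor then has exact order $1/\min(K,\log p)$. If all traits are qualitative, the worst case over all $p$ and the entire parameter space is $K^{-1+o(1)}$, however many levels the traits have.

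## 1. Introduction

Multivariate binary and count data are often analyzed through their first two moments alone. In community ecology, for example, one wishes to relate the mean abundance of each species to the environment, and the correlation between two species to the similarity of their traits. Tho, Hui and Zou (2024) proposed a joint model for this purpose, and studied it with the number of traits $K$ fixed and the number of responses $p$ diverging. Their parameter space consists of all coefficients that give a positive definite correlation matrix. Unlike the parameters of a working correlation, these coefficients are interpreted and tested. It therefore matters whether any data can have the correlations they describe.

Positive definiteness is not enough once the margins are given. See Prentice (1988) and Chaganty and Joe (2006) for binary margins, and Devroye and Letac (2015) and Wang, Wang and Wang (2019) for uniform margins. A natural measure of the shortfall is the factor by which all correlations must be multiplied to become attainable, as considered for uniform margins by Wang and Zhang (2026).

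For symmetric binary margins, the worst-case factor is the reciprocal of the Grothendieck constant of the complete graph (Laurent and Varvitsiotis, 2011, Lemma 2.1). It has order $1/\log p$ (Megretski, 2001; Charikar and Wirth, 2004; Alon et al., 2006), and was recently shown to be $\{1+o(1)\}/\log p$ (arXiv:2612.07169). A single directly observed similarity matrix can represent any correlation matrix. Thus, even with $K=1$, the guaranteed fraction of the parameter space vanishes as $p\to\infty$.

In this article, we ask whether the same collapse occurs for the similarity matrices that Tho, Hui and Zou construct from traits. These matrices can be dense and of high rank, and their coefficients can have either sign. We obtain three results.

First, for fixed $K$ and bounded coefficients there is no collapse, since the factor has a positive lower bound that is free of $p$. Second, for qualitative traits, such a bound holds on the entire parameter space. Third, the factor does deteriorate as traits are added. Its worst-case order on the $\ell_1$ unit ball is exactly $1/\min(K,\log p)$, so order $\log p$ traits are necessary and sufficient there to reach the order of the general worst case. To our knowledge, these are the first bounds free of $p$ for such matrices with coefficients of arbitrary sign.

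Section 2 defines the attainable parameter space and states the main results. Section 3 describes the construction of the distributions, and Section 4 concludes. The conditions are collected in the Appendix, and all proofs are in the supplementary material that follows it.

## 2. The Model and Its Attainable Parameters

Let $Y_i=(Y_{i1},\dots,Y_{ip})^\top$, $i=1,\dots,n$, be independent response vectors, where $p\ge2$. The model specifies $g(\mu_{ij})=x_i^\top\beta_j$ for the means, $h(\mu_{ij};\phi_j)$ for the variances, and
$$
\operatorname{Corr}(Y_i)=R(\rho)=I_p+\sum_{k=1}^K\rho_kW_k. \tag{2.1}
$$
The matrix $W_k$ has zero diagonal and is built from trait values $z_{1k},\dots,z_{pk}$. For $j\ne j'$, its entries are
$$
w^{(k)}_{jj'}=\begin{cases}1\{z_{jk}=z_{j'k}\}&\text{for a qualitative trait},\\ \exp\{-(z_{jk}-z_{j'k})^2\}&\text{for a quantitative trait}.\end{cases} \tag{2.2}
$$
All similarity matrices below have this form, with arbitrary trait values. A qualitative trait with one level gives compound symmetry. The parameter space is $\mathscr P^+=\{\rho:R(\rho)\text{ is positive definite}\}$.

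### 2.1 Attainable Parameters

Fix a marginal distribution for each $Y_{ij}$ with the specified mean and variance, and let $\epsilon_{ij}$ be the standardized response. We call $\rho\in\mathscr P^+$ *attainable* if, for every $i$, some random vector with these margins has correlation matrix $R(\rho)$. The attainable set contains zero, and it is convex because mixing preserves the margins. Define the *attainable fraction*
$$
t(\rho)=\sup\{t\in[0,1]:t\rho\text{ is attainable}\}.
$$

The regularity conditions of Tho, Hui and Zou do not settle attainability. They write the standardized response vector as a Cholesky factor times independent innovations. If $R(\rho)\neq I_p$, some response is then a sum of at least two independent non-degenerate variables, and so cannot be binary.

Small non-negative coefficients are covered by classical devices, namely shared random variables (Lunn and Davies, 1998) and random cosines (Shinozuka and Jan, 1972). The constant $\kappa\in(0,1]$ below is defined in Condition 1, which follows from bounded standardized fourth moments.

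**Proposition 1.** *Under Condition 1, if $\rho_k\ge0$ for all $k$ and $\|\rho\|_1\le\kappa^2/2$, then $\rho$ is attainable.*

The construction selects one trait at random, with probability proportional to its coefficient. It is unavailable as soon as one coefficient is negative.

### 2.2 Main Results

Write $x^+=\max(x,0)$, $\lambda_0=1-\sum_{k=1}^K\rho_k$, and $\lambda_k=\rho_k$ for $k\ge1$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 1.** *Under Condition 1, for any $K$ traits and any $\rho\in\mathscr P^+$,*
$$
t(\rho)\ge c\kappa^2\Big/\min\Big\{\Big(\sum_{k=0}^K\sqrt{\lambda_k^+}\Big)^2,\ \ K\log(2K+\|\rho\|_1),\ \ \log p\Big\}.
$$

The third term is the known order for general matrices, while the first two do not involve $p$. The first is $O(K)$ when $\|\rho\|_1$ is bounded. The second is $O\{K\log(2K)\}$ when the coefficients are bounded by a power of $K$.

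Positive definiteness does not itself bound the coefficients, because large contributions from closely related traits can cancel. For qualitative traits we can remove the dependence on their size.

**Theorem 2.** *For every $\eta>0$ there is $c_\eta>0$ with the following property. Under Condition 1, for any $K$ qualitative traits and any $\rho\in\mathscr P^+$,*
$$
t(\rho)\ge c_\eta\kappa^2K^{-1-\eta}.
$$

We now show that the dependence on $K$ is unavoidable. Condition 2 states that $\epsilon_{ij}\ge-a$.

**Theorem 3.** *There is an absolute constant $m_0$ such that the following holds under Condition 2, for integers $m\ge m_0$ and $p\ge81^m$. In each of the cases below, there are traits and a vector $\rho\in\mathscr P^+$ with*
$$
t(\rho)\le C(1+a)^2/m.
$$

*(a) There are $2m$ quantitative traits and $m+1$ qualitative traits with at most two levels, and $\|\rho\|_1\le1$.*

*(b) There are at most $Cm\log^2m$ traits, all qualitative with at most two levels.*

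The proof uses only the first two moments and the lower bound on the responses. The obstruction therefore cannot be avoided by choosing other non-negative margins with the same means and variances.

Let $\theta_1(K,p)$ be the infimum of $t(\rho)$ over all choices of $K$ traits and all $\rho\in\mathscr P^+$ with $\|\rho\|_1\le1$. Let $\theta_Q(K,p)$ be the infimum over all choices of $K$ qualitative traits and all $\rho\in\mathscr P^+$.

**Corollary 1.** *Under Conditions 1 and 2, for all $K\ge1$, $p\ge2$ and $\eta>0$,*
$$
\frac{c\kappa^2}{\min(K,\log p)}\le\theta_1(K,p)\le\frac{C(1+a)^2}{\min(K,\log p)},
$$
$$
\frac{c_\eta\kappa^2}{\min(K^{1+\eta},\log p)}\le\theta_Q(K,p)\le\frac{C(1+a)^2}{\min\{K/\log^2(2K),\log p\}}.
$$

For a sense of scale, the ground beetle fit of Tho, Hui and Zou has $K=5$, $\|\hat\rho\|_1=0.124$ and one negative coefficient. By Proposition 1, the loss of order $K$ on the $\ell_1$ ball can occur only when some coefficient is negative.

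## 3. Construction Procedure

The first step reduces the problem to bounded random vectors. It is a standard device; compare Huber and Marić (2015).

**Lemma 1.** *Assume Condition 1 and let $\rho\in\mathscr P^+$. If a mean-zero random vector $X$ satisfies $|X_j|\le B$ for all $j$ and $E(X_jX_{j'})=R_{jj'}(\rho)$ for $j\ne j'$, then $t\rho$ is attainable for $0\le t\le\min(1,\kappa^2/B^2)$.*

Let $v_1,\dots,v_p\in\mathbb R^p$ be unit vectors with Gram matrix $R(\rho)$. We take $X_j=\langle y,v_j\rangle$, where $y$ has covariance exactly $I_p$.

Define a *dictionary* to be a countable family of vectors $d_\alpha$ with $\|d_\alpha\|\le1$, together with thresholds $T_\alpha\ge1$. Its *load* is the spectral norm of $\sum_\alpha e^{-T_\alpha^2/2}d_\alpha d_\alpha^\top$.

**Lemma 2.** *For any dictionary in $\mathbb R^p$ of load at most one, there is a symmetric random vector $y$ with covariance $I_p$ such that, almost surely, $|\langle y,d_\alpha\rangle|\le6T_\alpha$ for all $\alpha$.*

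The hypothesis is a matrix analogue of the threshold condition of Lovett and Meka (2015). With equal thresholds, the lemma realizes every positive semidefinite contraction as the Gram matrix of uniformly bounded functions. That question goes back to Olevskii (1975), see also Kashin (2022), and we claim no priority for this special case.

It remains to write $v_j=\sum_\alpha\sigma_{j\alpha}d_\alpha$ with $\sum_\alpha|\sigma_{j\alpha}|T_\alpha$ small. Discarding the negative coefficients gives a matrix that dominates $R(\rho)$, and this expresses $v_j$ as a sum of one vector per trait. The first bound of Theorem 1 follows from this expression. For the second, we group the summands so that large cancellations occur only within groups. For Theorem 2, we first merge trait levels into blocks, using the sunflower method of Erdős and Rado (1960).

## 4. Conclusion

We have shown that, for a fixed number of traits and under Condition 1, a fixed fraction of the parameter space is attainable for every number of responses. This holds on the whole space for qualitative traits, and on bounded sets of coefficients in general. For non-negative responses satisfying both conditions, the worst-case fraction over all $p$ has order $1/K$ on the $\ell_1$ unit ball, and is $K^{-1+o(1)}$ on the whole space for qualitative traits.

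Some questions remain. We do not know whether the dependence on $\|\rho\|_1$ can be removed when quantitative traits are present, or what the factor $K^{o(1)}$ is for qualitative traits. Our constants are not optimized, and are not intended for certifying a particular fit. Finally, the constructed distributions match the margins and the correlations, but need not have the weak higher-order dependence on which $\sqrt{np}$ inference relies.

## Appendix

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|A|$ for the size of a set, and $\preceq$ for the positive semidefinite order.

**Condition 1.** There is $\kappa\in(0,1]$ such that $E|\epsilon_{ij}-x|\ge\kappa$ for all $i$, $j$ and $x\in\mathbb R$.

**Condition 2.** There is a finite $a>0$ such that $\epsilon_{ij}\ge-a$ almost surely for all $i$ and $j$.

Bounded fourth moments imply Condition 1, since $2E|\epsilon_{ij}-x|\ge E|\epsilon_{ij}|\ge(E\epsilon_{ij}^4)^{-1/2}$. For non-negative responses, Condition 2 holds when the ratio of mean to standard deviation is bounded. Both conditions hold for Bernoulli, Poisson, negative binomial and gamma margins with the logit or log link, when the linear predictors are bounded and the dispersions lie in a compact subset of $(0,\infty)$.

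## Supplementary Material

### S1. Proofs of Lemma 1 and Proposition 1

Fix $i$, and let $Q_j$ be the quantile function of $\epsilon_{ij}$. Put
$$
\kappa_j=2\int_{1/2}^1Q_j=-2\int_0^{1/2}Q_j.
$$
This is the mean absolute deviation about a median, so $\kappa_j\ge\kappa$.

Given $X$, draw $U_1,\dots,U_p$ independently. Take $U_j$ uniform on $(1/2,1)$ with probability $(1+\sqrt tX_j/\kappa_j)/2$, and uniform on $(0,1/2)$ otherwise. Each $U_j$ is uniform on $(0,1)$, and $E\{Q_j(U_j)\mid X\}=\sqrt tX_j$. Hence the variables $Q_j(U_j)$ have the required margins and correlation matrix $R(t\rho)$. This proves Lemma 1.

For Proposition 1, assume $\rho\ne0$. Each $I_p+W_k$ is positive semidefinite and $\|\rho\|_1<1$, so $\rho\in\mathscr P^+$. Select trait $k$ with probability $\rho_k/\|\rho\|_1$. If it is qualitative, give its levels independent symmetric signs and let $Z_j$ be the sign of $z_{jk}$. If it is quantitative, let $Z_j=\sqrt2\cos(Gz_{jk}+U)$, where $G\sim N(0,2)$ and $U$ is independent and uniform on $(0,2\pi)$. Now apply Lemma 1 to $X=\|\rho\|_1^{1/2}Z$. ∎

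### S2. Proof of Lemma 2

*Step 1: approximate covariance.* Suppose that the dictionary is finite. Let
$$
b_\alpha(u)=\cos^2\{\pi(|u|-T_\alpha)^+/2\}\quad\text{for }|u|<T_\alpha+1,
$$
and $b_\alpha(u)=0$ otherwise. The squared cosine is the familiar minimizer of Fisher information on an interval (Bickel, 1981). Each $b_\alpha$ is even and log-concave, with a Lipschitz derivative. With $\psi_\alpha=-\log b_\alpha$, the product $\psi_\alpha''b_\alpha$ equals $\pi^2/2$ on $T_\alpha<|u|<T_\alpha+1$ and zero on $|u|<T_\alpha$.

Let $y$ have density
$$
q(y)=e^{-\Psi(y)}\propto e^{-\|y\|^2/2}\prod_\alpha b_\alpha(\langle y,d_\alpha\rangle).
$$
Marginals of log-concave functions are log-concave (Prékopa, 1973). The density of $y$ in any unit direction is therefore the standard normal density times an even function that is non-increasing on $[0,\infty)$. Hence $\operatorname{Cov}(y)\preceq I_p$.

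Likewise, for $0<\|d_\alpha\|\le1$, the density of $\langle y,d_\alpha\rangle$ is $e^{-u^2/2}b_\alpha(u)$ times such a function. Since $T_\alpha\ge1$,
$$
E\psi_\alpha''(\langle y,d_\alpha\rangle)\le\frac{(\pi^2/2)e^{-T_\alpha^2/2}}{\int_0^1e^{-u^2/2}\,du}\le6e^{-T_\alpha^2/2}.
$$

The density $q$ has a Lipschitz gradient, and it and its first two derivatives decay rapidly. Integration by parts gives
$$
E(y\nabla\Psi^\top)=I_p,\qquad E(\nabla\Psi\nabla\Psi^\top)=E\nabla^2\Psi\preceq7I_p.
$$
By the Cauchy–Schwarz inequality, $\operatorname{Cov}(y)\succeq I_p/7$.

*Step 2: exact covariance.* Let $0\preceq\Sigma\preceq I_p$. Apply Step 1 to the vectors $\Sigma^{1/2}d_\alpha$ and multiply the result by $\Sigma^{1/2}$. This gives a symmetric $y(\Sigma)$ with
$$
\Sigma/7\preceq\operatorname{Cov}\{y(\Sigma)\}\preceq\Sigma,\qquad|\langle y(\Sigma),d_\alpha\rangle|\le T_\alpha+1.
$$
Set $\Sigma_0=I_p$ and $\Sigma_{l+1}=(7/6)[\Sigma_l-\operatorname{Cov}\{y(\Sigma_l)\}]$. Then $0\preceq\Sigma_{l+1}\preceq\Sigma_l$, and
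$$
I_p=\sum_{l\ge0}(6/7)^l\operatorname{Cov}\{y(\Sigma_l)\}.
$$
Take $y=\sqrt7\,y(\Sigma_l)$ with probability $(6/7)^l/7$. It has covariance $I_p$, and $\sqrt7(T_\alpha+1)\le6T_\alpha$.

*Step 3: countable dictionaries.* We may work in the span of the dictionary, and add an independent standard normal vector on its orthogonal complement. Apply Step 2 to finite spanning subfamilies that increase to the whole dictionary. The resulting laws are supported in one compact set, so any weak limit point has the required properties. ∎

### S3. A Dictionary for Sparse Sums

**Lemma 3.** *Let $\Omega$ be finite and $s\ge2$. Suppose that $\xi_\omega\in\mathbb R^p$ and $\nu_\omega\ge0$ satisfy $\sum_{\omega\in\Omega}e^{-\nu_\omega}\xi_\omega\xi_\omega^\top\preceq I_p$. Then there is a dictionary of load at most $1/4$ with the following property. Whenever $|A|\le s$ and $v=\sum_{\omega\in A}\xi_\omega$ has $\|v\|\le2$, we can write $v=\sum_\alpha\sigma_\alpha d_\alpha$ with*
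$$
\sum_\alpha|\sigma_\alpha|T_\alpha\le C\Big(\sum_{\omega\in A}\nu_\omega+s\log s\Big)^{1/2}.
$$

*Proof.* Put $\delta=s^{-3}$. The sum of a sequence of distinct points of $\Omega$ means the sum of their vectors. A new point $\omega$ *extends* a sequence with sum $u$ if
$$
|\langle u,\xi_\omega\rangle|>\delta\max(1,\|u\|).
$$
A sequence is *linked* if it arises from one point by successive extensions. Give it the weight $\varpi=\prod_\omega(\delta^2e^{-2\nu_\omega}/8)$, with the product taken over its points. Let $S_l=\sum\varpi uu^\top$ over linked sequences of length $l$. Then $\|S_1\|\le1/8$.

For a fixed sequence with sum $u$,
$$
\sum_{\omega\text{ extending it}}\delta^2e^{-2\nu_\omega}\le\sum_\omega e^{-\nu_\omega}\frac{\langle u,\xi_\omega\rangle^2}{\max(1,\|u\|^2)}\le1.
$$
For a fixed $\omega$, the linked sequences of length $l$ that it extends have total weight at most
$$
\delta^{-2}\xi_\omega^\top S_l\xi_\omega\le\delta^{-2}e^{\nu_\omega}\|S_l\|.
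$$
Using $(u+\xi)(u+\xi)^\top\preceq2uu^\top+2\xi\xi^\top$, we obtain
$$
S_{l+1}\preceq\tfrac14S_l+\tfrac14\|S_l\|\sum_\omega e^{-\nu_\omega}\xi_\omega\xi_\omega^\top.
$$
Thus $\|S_{l+1}\|\le\|S_l\|/2$, and $\sum_l\|S_l\|\le1/4$.

For each linked sequence, set $\sigma=\max(\|u\|,s^{-1/2})$, $d=u/\sigma$ and $T^2=2\log(s/\varpi)$. Then $e^{-T^2/2}dd^\top\preceq\varpi uu^\top$, so the load is at most $1/4$. Moreover, $T^2\le\sum_\omega(4\nu_\omega+20\log s)$, with the sum taken over the points of the sequence.

Partition $A$ into linked sequences greedily, extending each one for as long as an unused point of $A$ extends it. Let $u_1,u_2,\dots$ be their sums. Every point $\omega$ in a sequence later than the $l$th satisfies $|\langle u_l,\xi_\omega\rangle|\le\delta(1+\|u_l\|^2)$. Hence
$$
4\ge\|v\|^2\ge\sum_l\|u_l\|^2-2s\delta\Big(s+\sum_l\|u_l\|^2\Big)\ge\frac12\sum_l\|u_l\|^2-1.
$$
It follows that $\sum_l\sigma_l^2\le11$, and the Cauchy–Schwarz inequality completes the proof. ∎

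### S4. Proof of Theorem 1

We bound $X_j=\langle y,v_j\rangle$ in three ways and apply Lemma 1. The third bound follows from Lemma 2 with $d_j=v_j$ and $T_j^2=2\log p$.

*Domination.* Introduce a qualitative trait $0$ with $z_{j0}=j$. For $k=0,\dots,K$, choose unit vectors $f_k(z)$ in mutually orthogonal Hilbert spaces, with inner products given by (2.2). The Gram matrix $B_k$ of $f_k(z_{1k}),\dots,f_k(z_{pk})$ is positive semidefinite, and
$$
R(\rho)=\sum_{k=0}^K\lambda_kB_k\preceq\sum_{k=0}^K\lambda_k^+B_k.
$$
This inequality says that the assignment $\sum_k(\lambda_k^+)^{1/2}f_k(z_{jk})\mapsto v_j$ extends to a linear map $M$ of norm at most one. Thus
$$
v_j=\sum_{k=0}^K\sqrt{\lambda_k^+}\,Mf_k(z_{jk}). \tag{S.1}
$$

*The first bound.* For a qualitative trait, take the orthonormal vectors $f_k(z)$ with threshold $3$. For a quantitative trait, take
$$
d_{0,i}=f_k(i),\qquad d_{l,i}=2^{l-1/2}\{f_k((i+1)2^{-l})-f_k(i2^{-l})\}\quad(l\ge1),
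$$
for $i\in\mathbb Z$, with threshold $3\sqrt{l+1}$ at level $l\ge0$. These vectors have norm at most one, since $\|f_k(z)-f_k(z')\|^2\le2(z-z')^2$.

Bounding the row sums of the Gram matrix gives
$$
\Big\|\sum_if_k(i2^{-l})f_k(i2^{-l})^\top\Big\|\le1+\sqrt\pi\,2^l\le3\cdot2^l. \tag{S.2}
$$
Hence $\|\sum_id_{l,i}d_{l,i}^\top\|\le6\cdot8^l$. The spaces for different traits are orthogonal, so the whole family has load at most
$$
\sum_{l\ge0}6\cdot8^le^{-9(l+1)/2}<1/2.
$$
The same is true of its image $\mathcal D$ under $M$.

Let $z^{[l]}=2^{-l}\lfloor2^lz\rfloor$ for a quantitative trait, and $z^{[l]}=z$ for a qualitative one. Suppose that $y$ satisfies the conclusion of Lemma 2 for $\mathcal D$. Telescoping over dyadic levels gives, for all $k$, $z$ and $l$,
$$
|\langle y,Mf_k(z)\rangle|\le C,\qquad|\langle y,Mf_k(z)-Mf_k(z^{[l]})\rangle|\le C2^{-l/2}. \tag{S.3}
$$
By (S.1), $|X_j|\le C\sum_k(\lambda_k^+)^{1/2}$.

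*The second bound.* Put $\Lambda=1+\|\rho\|_1\ge\max_k\lambda_k$, and let $l$ be the least integer with $2^l\ge4(K+1)^2\Lambda$. Let $\Omega$ consist of the distinct pairs $(k,z_{jk}^{[l]})$, and set
$$
\xi_{(k,z)}=\sqrt{\lambda_k^+}\,Mf_k(z),\qquad\tilde v_j=\sum_{k=0}^K\xi_{(k,z_{jk}^{[l]})}.
$$
Our choice of $l$ gives $\|v_j-\tilde v_j\|\le1$, so $\|\tilde v_j\|\le2$. By (S.2), Lemma 3 applies with $s=K+1$ and $\nu_\omega=\log(3\Lambda2^l)$.

Apply Lemma 2 to the union of $\mathcal D$ and the dictionary from Lemma 3. Then
$$
|\langle y,\tilde v_j\rangle|\le C\{K\log(2K+\|\rho\|_1)\}^{1/2},
$$
while (S.3) gives $|\langle y,v_j-\tilde v_j\rangle|\le C$. ∎

### S5. Proof of Theorem 2

An *$r$-sunflower with core $\sigma$* is a family of $r$ distinct sets whose pairwise intersections all equal $\sigma$. Let $\Omega$ be finite and $r\ge2$. Let $\gamma$ be a seminorm on $\mathbb R^\Omega$, possibly taking infinite values, and identify sets with their indicator vectors. We call $\gamma$ *$r$-stable* if $\gamma(\sigma)\le\max_l\gamma(\tau_l)$ for every $r$-sunflower $\tau_1,\dots,\tau_r$ with core $\sigma$.

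**Lemma 4.** *For each $\eta>0$ there is $C_\eta\ge1$ such that the following holds with $b(s)=C_\eta s^\eta$. Let $\gamma$ be $r$-stable and $0<s\le r$. Let $\mathcal F$ be a family of sets $\tau$ with $|\tau|\le s$ and $\gamma(\tau)\le1$. Then there is a family $\mathcal A$ of non-empty sets of size at most $s$ such that:*

*(i) each member of $\mathcal F$ is a disjoint union of members of $\mathcal A$;*

*(ii) $\gamma(\alpha)\le r^{b(s)}$ for all $\alpha\in\mathcal A$;*

*(iii) $\sum_{\alpha\in\mathcal A:\,\omega\in\alpha}r^{-b(s)|\alpha|}\le1$ for all $\omega\in\Omega$.*

*Proof.* Choose $q\ge4$ with $(3/4)^\eta+2q^{-\eta}<1$. Write $b_1=b(s/q)$ and $b_2=b(3s/4)$. Take $C_\eta$ so large that
$$
b(s)\ge2b_1+b_2+q+6\qquad(s\ge1). \tag{S.4}
$$
For $s<1$, take $\mathcal A$ empty. For $s\ge1$, assume inductively that the lemma holds at $s/q$ and $3s/4$, for all $r$-stable seminorms.

*Step 1: removing large cores.* Call a set $\tau$ *good* if
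$$
s/4<|\tau|\le s,\qquad\gamma(\tau)\le2^{q(1-|\tau|/s)}.
$$
Each $\tau\in\mathcal F$ of size greater than $3s/4$ is good, and so contains a minimal good set $\tau^*$. The set $\tau\setminus\tau^*$ has size less than $3s/4$ and seminorm at most $1+2^q$.

Let $\mathcal M$ consist of the minimal good sets of size greater than $3s/4$. Suppose that $r$ members of $\mathcal M$ of equal size $k$ form a sunflower with core $\sigma$. We claim that $|\sigma|\le s/q$.

Indeed, stability gives $\gamma(\sigma)\le2^{q(1-k/s)}$. If $|\sigma|>s/q$, any member $\tau$ of the sunflower also satisfies
$$
\gamma(\tau\setminus\sigma)\le2\cdot2^{q(1-k/s)}\le2^{q(1-|\tau\setminus\sigma|/s)}.
$$
The larger of $\sigma$ and $\tau\setminus\sigma$ would then be a good proper subset of $\tau$, contradicting minimality.

*Step 2: packing.* Apply the induction hypothesis, with seminorm $2^{-q}\gamma$, to the family of all these cores. This gives a family $\mathcal A_1$ whose members have seminorm at most $2^qr^{b_1}$.

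Within each $\tau\in\mathcal M$, fix a packing by disjoint members of $\mathcal A_1$ that covers as many points as possible. Its uncovered part $\tau^\circ$ satisfies
$$
\gamma(\tau^\circ)\le2^q+s2^qr^{b_1}\le2^{q+1}r^{b_1+1}.
$$
Let $\mathcal A_3$ consist of the sets $\tau^\circ$ of size greater than $3s/4$.

The pieces still to be treated are those of size at most $3s/4$ among the members of $\mathcal F$ and the sets $\tau\setminus\tau^*$, $\tau^*$ and $\tau^\circ$. They all have seminorm at most $2^{q+1}r^{b_1+1}$. By induction, they are disjoint unions of members of a family $\mathcal A_2$ with seminorms at most $2^{q+1}r^{b_1+b_2+1}$. The family $\mathcal A=\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3$ satisfies (i), and it satisfies (ii) by (S.4).

*Step 3: counting.* Fix a point $\omega$ and a size $k\le s$. The *blocks* of $\tau\in\mathcal M$ are the members of its packing and the single points of $\tau^\circ$. For $\sigma\ni\omega$, let $\mathcal M(\sigma)$ consist of those $\tau\in\mathcal M$ of size $k$ for which $\omega\in\tau^\circ$ and $\sigma$ is a union of blocks.

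The family $\mathcal M(\sigma)$ contains no $r$-sunflower with core $\sigma$. Otherwise $\sigma$ would be a disjoint union of members of $\mathcal A_1$. In any member of the sunflower, we could substitute these for the part of its packing inside $\sigma$. The new packing would cover everything covered before and also $\omega$, contradicting maximality.

Put $x=r^{b_1+3}$. We show by downward induction on $|\sigma|$ that
$$
|\mathcal M(\sigma)|\le x^{k-|\sigma|}.
$$
This is clear for $|\sigma|\ge k$. For $|\sigma|<k$, a maximal disjoint collection of the sets $\tau\setminus\sigma$, $\tau\in\mathcal M(\sigma)$, has fewer than $r$ members. Its union $D$ has at most $r^2$ points and meets every such set.

Each $\tau\in\mathcal M(\sigma)$ therefore lies in $\mathcal M(\sigma\cup\alpha)$ for some block $\alpha$ that meets $D$ and is disjoint from $\sigma$. Using (iii) for $\mathcal A_1$,
$$
\frac{|\mathcal M(\sigma)|}{x^{k-|\sigma|}}\le\sum_{\omega'\in D}\Big(x^{-1}+\sum_{\alpha\in\mathcal A_1:\,\omega'\in\alpha}x^{-|\alpha|}\Big)\le r^2\cdot2r^{-3}\le1.
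$$

Take $\sigma=\{\omega\}$ and sum over $k$. At most $sx^{s-1}\le x^s$ members of $\mathcal A_3$ contain $\omega$. Each has size greater than $3s/4$, so
$$
\sum_{\alpha\in\mathcal A_3:\,\omega\in\alpha}r^{-(2b_1+4)|\alpha|}\le1.
$$
By (S.4), each of $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3$ contributes at most $r^{-2}\le1/4$ to the sum in (iii). ∎

*Proof of Theorem 2.* Include trait $0$ as in Section S4. Let $\Omega$ be the set of trait–level pairs, and put
$$
A_j=\{(k,z_{jk}):0\le k\le K\},\qquad\lambda(\tau)=\sum_{(k,z)\in\tau}\lambda_k.
$$
Then $R_{jj'}(\rho)=\lambda(A_j\cap A_{j'})$ for all $j$ and $j'$.

Call $u\in\mathbb R^\Omega$ *admissible* if it has at most $K+1$ non-zero entries and $|\langle u,1_{A_j}\rangle|\le1$ for all $j$. Define $\gamma(x)=\sup|\langle u,x\rangle|$ over admissible $u$. This seminorm is $r$-stable for $r=K+2$, because in any $r$-sunflower one of the disjoint sets $\tau_l\setminus\sigma$ misses the support of $u$.

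Apply Lemma 4 to $\{A_j\}$, with $s=K+1$ and exponent $\eta/2$. Write $b=b(K+1)$, and let $\Pi_j\subset\mathcal A$ partition $A_j$.

The vector with entries $\lambda_k$ on $A_j$ and zeros elsewhere is admissible, since $|R_{jj'}(\rho)|\le1$. Hence $|\lambda(\alpha\cap A_j)|\le r^b$ for all $\alpha\in\mathcal A$ and all $j$. It follows that the vector with entries $r^{-b}\lambda_k$ on $\alpha$ and zeros elsewhere is admissible too. Therefore
$$
G_{\alpha\alpha'}:=\lambda(\alpha\cap\alpha')\quad\text{satisfies}\quad|G_{\alpha\alpha'}|\le r^{2b}.
$$

This entry is zero unless $\alpha$ and $\alpha'$ meet. The weighted inequality of arithmetic and geometric means, followed by (iii), gives
$$
x^\top Gx\le r^{2b}\sum_\alpha x_\alpha^2r^{b|\alpha|}\sum_{\alpha':\,\alpha'\cap\alpha\ne\emptyset}r^{-b|\alpha'|}\le\sum_\alpha r^{4b|\alpha|}x_\alpha^2.
$$
With $P_{j\alpha}=1\{\alpha\in\Pi_j\}$ and $\nu_\alpha=4b|\alpha|\log r$, we conclude that
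$$
R(\rho)=PGP^\top\preceq P\operatorname{diag}(e^{\nu_\alpha})P^\top.
$$

The contraction argument of Section S4 now gives vectors $\xi_\alpha$ with
$$
v_j=\sum_{\alpha\in\Pi_j}\xi_\alpha,\qquad\sum_\alpha e^{-\nu_\alpha}\xi_\alpha\xi_\alpha^\top\preceq I_p.
$$
Also, $|\Pi_j|\le K+1$ and $\sum_{\alpha\in\Pi_j}\nu_\alpha=4b(K+1)\log r$. Lemmas 2 and 3 yield $X_j^2\le Cb(K+1)\log r\le C'_\eta K^{1+\eta}$, and Lemma 1 completes the proof. ∎

### S6. Proofs of Theorem 3 and Corollary 1

We use the following form of Kashin's theorem (Kashin, 1977; Szarek, 1978). There is an absolute constant $A\ge1$ such that, with probability tending to one, every vector in a uniformly random $m$-dimensional subspace of $\mathbb R^{2m}$ satisfies $\|x\|_1\ge\sqrt m\|x\|/A$. The truncation argument below is in the spirit of Lyubarskii and Vershynin (2010).

**Lemma 5.** *There are absolute constants $L\ge\ell\ge1$ with the following property. For all large $m$, there is an orthogonal $2m\times2m$ matrix, with upper half $U$ and lower half $V$, such that each unit vector $u\in\mathbb R^m$ has a vector $x(u)\in[-L,L]^{2m}$ satisfying*
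$$
Ux(u)\in\{-\ell,\ell\}^m,\qquad\|Vx(u)-\sqrt m\,u\|\le\sqrt m/4.
$$

*Proof.* Put $\varepsilon=(1+\sqrt2A)^{-2}/4$, and let $O$ be a uniformly random orthogonal matrix. For fixed unit vectors $e$ and $e'$,
$$
P(|e^\top Oe'|>\varepsilon/2)\le2\exp(-m\varepsilon^2/4).
$$
Take a union bound over supports of size $\lfloor\chi m\rfloor$ and $1/4$-nets on those supports. It has at most $(50/\chi)^{2\chi m}$ terms. For a small absolute $\chi\in(0,1)$, with probability tending to one, every submatrix with at most $\chi m$ rows and $\chi m$ columns therefore has norm at most $\varepsilon$.

Fix an $O$ with this property for which Kashin's inequality also holds on the row spaces of $U$ and $V$. By duality, every $w\in\mathbb R^m$ has a preimage under $U$, and one under $V$, of sup norm at most $A\|w\|/\sqrt m$.

Choose $x_0$ with $Vx_0=\sqrt m\,u$ and $\|x_0\|_\infty\le A$. Put $\ell=A\sqrt{2/\chi}$. Write $Ux_0=y_1+w_1$, where $w_1$ retains the entries exceeding $\ell$ in absolute value.

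Both $w_1$ and $U^\top w_1$ have norm at most $A\sqrt{2m}$, so each has at most $\chi m$ entries exceeding $\ell$ in absolute value. By the submatrix bound, those entries of $U^\top w_1$ have total norm at most $\varepsilon A\sqrt{2m}$.

Draw $y\in\{-\ell,\ell\}^m$ with independent entries and mean $y_1$, and put $w_2=y-y_1$. Each entry of $U^\top w_2$ has fourth moment at most $48\ell^4$. For some realization, the entries exceeding $L'=10\ell^2/\varepsilon$ in absolute value therefore have total norm at most $\varepsilon\sqrt m$.

The vector $x_1=x_0-U^\top w_1+U^\top w_2$ satisfies $Ux_1=y$ and $Vx_1=\sqrt m\,u$. By the preceding bounds, $x_1=x_2+d$ with
$$
\|x_2\|_\infty\le A+\ell+L',\qquad\|d\|\le\varepsilon(1+\sqrt2A)\sqrt m.
$$
Choose $d'$ with $Ud'=Ud$ and $\|d'\|_\infty\le A\|d\|/\sqrt m\le A$. Then $x(u)=x_2+d'$ has $Ux(u)=y$ and sup norm at most $L=2A+\ell+L'$. Finally,
$$
\|Vx(u)-\sqrt m\,u\|\le\|d\|+\|d'\|\le(1+\sqrt2A)\|d\|\le\sqrt m/4.\qquad∎
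$$

*Proof of Theorem 3(a).* Take a $1/4$-net $\mathcal N$ of the unit sphere in $\mathbb R^m$, of size $N\le9^m$. Divide the responses into groups indexed by $u\in\mathcal N$, each with at least $N$ members. Members of a group will share all their traits. By Lemma 5,
$$
\min_{u\in\mathcal N}\langle Vx(u),\zeta\rangle\le-\sqrt m\,\|\zeta\|/2\qquad(\zeta\in\mathbb R^m). \tag{S.5}
$$

The Gaussian similarity has the expansion
$$
e^{-(z-z')^2}=\sum_{l\ge0}\varphi_l(z)\varphi_l(z'),\qquad\varphi_l(z)=(2^l/l!)^{1/2}z^le^{-z^2}.
$$
Put $\delta=1/(32L^2)$. The odd function $\varphi_1$ satisfies $\varphi_1(z)\ge z$ on $[0,1/2]$. We can therefore choose quantitative traits $z_k(u)$, $k\le2m$, with
$$
\varphi_1\{z_k(u)\}=\delta x_k(u),\qquad|z_k(u)|\le\delta L.
$$
The qualitative traits are the $m$ signs of $Ux(u)$ and one constant trait.

Since $U^\top U+V^\top V=I_{2m}$,
$$
\begin{aligned}
\Sigma_{uu'}&:=\sum_{k=1}^{2m}e^{-\{z_k(u)-z_k(u')\}^2}-\delta^2\langle Ux(u),Ux(u')\rangle\\
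&=\delta^2\langle Vx(u),Vx(u')\rangle+\sum_{k=1}^{2m}\sum_{l\ne1}\varphi_l\{z_k(u)\}\varphi_l\{z_k(u')\}.
\end{aligned} \tag{S.6}
$$
Thus $\Sigma$ is positive semidefinite, with constant diagonal at most $2m$.

The first line of (S.6) is a linear combination of the trait similarities. The coefficients are $1$ for each quantitative trait, $-2\delta^2\ell^2$ for each sign, and $m\delta^2\ell^2$ for the constant trait. Let $\rho$ be these coefficients divided by $3m$. Then $\|\rho\|_1\le1$ and $R(\rho)\succeq I_p/3$.

Suppose that $t\rho$ is attainable, and put $\vartheta=t/(3m)$. In one cluster, let $\bar\epsilon_u$ be the average standardized response of group $u$. These averages have covariance $\vartheta\Sigma$ plus a diagonal matrix with entries in $[0,1/N]$.

On an enlarged probability space, (S.6) therefore gives
$$
\bar\epsilon_u=\sqrt\vartheta\,\{\delta\langle Vx(u),\zeta\rangle+H_u\}+e_u,\qquad H_u=\sum_k\sum_{l\ne1}\varphi_l\{z_k(u)\}\zeta_{kl}. \tag{S.7}
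$$
Here the entries of $\zeta$ and the variables $\zeta_{kl}$ are orthonormal in $L^2$, and $Ee_u^2\le1/N$. To see this, represent the covariance as the Gram matrix of the coefficient vectors in (S.7), with one extra coordinate for each $e_u$. The map from these vectors to the $\bar\epsilon_u$ is a linear isometry on their span. Extend it to the orthogonal complement using independent standard normal variables.

For $|z|\le\delta L$, we have $|\varphi_0(z)-1|\le\delta^2L^2$ and $|\varphi_l(z)|\le\sqrt2\,2^{2-l}\delta^2L^2$ for $l\ge2$. Separating the term $\sum_k\zeta_{k0}$ gives
$$
\big\|\max_u|H_u|\big\|_{L^2}\le\sqrt{2m}+8m\delta^2L^2=\sqrt{2m}+\delta m/4.
$$
Also, $\|\max_u|e_u|\|_{L^2}\le1$.

By Condition 2, $\bar\epsilon_u\ge-a$ for all $u$. Hence (S.5) and (S.7) imply
$$
\sqrt\vartheta\,\delta\sqrt m\,\|\zeta\|/2\le a+\sqrt\vartheta\max_u|H_u|+\max_u|e_u|.
$$
Taking $L^2$ norms and using $E\|\zeta\|^2=m$ gives
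$$
\sqrt\vartheta\,(\delta m/4-\sqrt{2m})\le1+a.
$$
For large $m$, this yields $t\le C(1+a)^2/m$. ∎

*Proof of Theorem 3(b).* Use the same groups. Let $o(u)\in\mathbb Z^m$ be a nearest integer vector to $2\sqrt m\,u$. Then
$$
\|o(u)\|^2\le7m,\qquad\min_u\langle o(u),\zeta\rangle\le-\sqrt m\,\|\zeta\|.
$$
By Lagrange's four-square theorem, we can append four integer coordinates to obtain $\tilde o(u)$ with squared norm $7m$. Put
$$
\Sigma_{uu'}=\langle\tilde o(u),\tilde o(u')\rangle=7m-\tfrac12\|\tilde o(u)-\tilde o(u')\|^2.
$$

For $D\subset\mathcal N$, let $\Delta_D=1_D(u)-1_D(u')$. Then $1-\Delta_D^2$ is the similarity of a trait with at most two levels, and
$$
2\Delta_D\Delta_{D'}=\Delta_{D\cup D'}^2+\Delta_{D\cap D'}^2-\Delta_{D\setminus D'}^2-\Delta_{D'\setminus D}^2.
$$
After a shift, each coordinate of $\tilde o$ has $O(\log m)$ binary digits. Expanding the squared differences expresses $\Sigma$ as a combination of $O(m\log^2m)$ such similarities. Let $\rho$ be their coefficients divided by $14m$, so that $R(\rho)\succeq I_p/2$.

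If $t\rho$ is attainable, repeat the argument from (S.7) with $\vartheta=t/(14m)$. The four appended coordinates play the role of $H_u$, and their maximal contribution has $L^2$ norm at most $2\sqrt{7m}$. We obtain $\sqrt\vartheta(m-2\sqrt{7m})\le1+a$, which proves the claim. ∎

*Proof of Corollary 1.* If $\|\rho\|_1\le1$, then $\{\sum_k(\lambda_k^+)^{1/2}\}^2\le3(K+1)$. The lower bounds now follow from Theorems 1 and 2.

For the upper bounds, take the largest $m$ that $K$ and $p$ permit in Theorem 3, and give any additional traits coefficient zero. This $m$ has order $\min(K,\log p)$ in case (a), and $\min\{K/\log^2(2K),\log p\}$ in case (b). If no $m\ge m_0$ is permitted, the relevant minimum is bounded by an absolute constant, and the claim follows from $t(\rho)\le1$. ∎

## References

Alon, N., Makarychev, K., Makarychev, Y. and Naor, A. (2006). Quadratic forms on graphs. *Invent. Math.* **163**, 499–522.

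arXiv:2612.07169 (2026). Quantitative bounds for graph Grothendieck constants. Preprint.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9**, 1301–1309.

Chaganty, N. R. and Joe, H. (2006). Range of correlation matrices for dependent Bernoulli random variables. *Biometrika* **93**, 197–206.

Charikar, M. and Wirth, A. (2004). Maximizing quadratic programs: extending Grothendieck's inequality. *Proc. 45th FOCS*, 54–60.

Devroye, L. and Letac, G. (2015). Copulas with prescribed correlation matrix. *Séminaire de Probabilités XLVII*, 585–601.

Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. *J. London Math. Soc.* **35**, 85–90.

Huber, M. and Marić, N. (2015). Multivariate distributions with fixed marginals and correlations. *J. Appl. Probab.* **52**, 602–608.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* **41**, 334–351.

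Kashin, B. S. (2022). An observation on the Gram matrices of systems of uniformly bounded functions and a problem of Olevskii. *Russian Math. Surveys* **77**.

Laurent, M. and Varvitsiotis, A. (2011). Computing the Grothendieck constant of some graph classes. arXiv:1106.2735.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* **44**, 1573–1582.

Lunn, A. D. and Davies, S. J. (1998). A note on generating correlated binary variables. *Biometrika* **85**, 487–490.

Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* **56**, 3491–3501.

Megretski, A. (2001). Relaxations of quadratic programs in operator theory and system analysis. In *Systems, Approximation, Singular Integral Operators, and Related Topics*, 365–392. Birkhäuser.

Olevskii, A. M. (1975). *Fourier Series with Respect to General Orthogonal Systems*. Springer.

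Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

Prentice, R. L. (1988). Correlated binary regression with covariates specific to each binary observation. *Biometrics* **44**, 1033–1048.

Shinozuka, M. and Jan, C.-M. (1972). Digital simulation of random processes and its applications. *J. Sound Vib.* **25**, 111–128.

Szarek, S. J. (1978). On Kashin's almost Euclidean orthogonal decomposition of $\ell_n^1$. *Bull. Acad. Polon. Sci.* **26**, 691–694.

Tho, Z. Y., Hui, F. K. C. and Zou, T. (2024). Joint mean and correlation regression models for multivariate data. arXiv:2402.12803.

Wang, B., Wang, R. and Wang, Y. (2019). Compatible matrices of Spearman's rank correlation. *Statist. Probab. Lett.* **151**, 67–72.

Wang, R. and Zhang, Z. (2026). The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.
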